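\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Transition Density Estimation for an Arbitrary Initial Law]{Nearly Minimax Pointwise Estimation of the Transition Density of Elliptic Diffusions for an Arbitrary Initial Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The transition density $p_t(x,y)$ of a uniformly elliptic diffusion in $\mathbb R^d$, with unknown bounded coefficients, is estimated at a fixed point $(t,x,y)$ from $N$ independent paths observed continuously during a time at least $2t$. For H\"older coefficients of non-integer order, we determine the minimax rate up to logarithmic factors, in every dimension and for every initial law, with an adaptive estimator. The rate is governed by a truncated Newtonian potential of the initial law at $x$ and at $y$. When both points are atoms of that law, the squared risk is of order $1/N$ up to logarithms in every dimension. This last bound remains true for divergence form generators with merely measurable coefficients. The estimator combines coarse Nadaraya-Watson estimators through a renewal identity whose memory decays exponentially.
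\end{abstract}
\maketitle
\noindent
{\bf Keywords:} Diffusion processes; Transition density; Minimax rate; Mori-Zwanzig identity; Adaptive estimation.

\section{Introduction}\label{sec_intro}
Let $X=(X_s)_{s\in[0,2T]}$ solve the $d$-dimensional equation
\begin{equation}\label{sde}
dX_s=b(X_s)ds+\sigma(X_s)dW_s\quad\textrm{with}\quad X_0\sim\mu,
\end{equation}
where $W$ is a Brownian motion independent of $X_0$, $b$ and $\sigma$ are bounded, and $\sigma\sigma^*$ is uniformly elliptic. None of $b$, $\sigma$ and $\mu$ is known. Given $t\in(0,T]$ and $x,y\in\mathbb R^d$, we want to estimate the value $p_t(x,y)$ of the transition density from $N$ independent copies $X^1,\dots,X^N$ of $X$. We show that the best possible accuracy depends strongly on where the paths start.\\

In the copies-based observation scheme, most of the nonparametric literature concerns the drift (see Comte and Genon-Catalot (2020), Marie and Rosier (2023), etc.). The transition density has been studied for $d=1$ and $\mu=\delta_{x_0}$, by Comte and Marie (2025) with a projection least squares estimator, and by Marie and Sacko (2025) with a Nadaraya-Watson estimator. For smooth coefficients and a kernel of order $r$, the latter paper gives an integrated squared risk of order $N^{-r/(r+1)}$. Its estimator discards an initial piece of each path. Both papers propose their estimator as a way to solve the Kolmogorov equation, with reference to Milstein et al. (2004).

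For Markov chains, the reader may consult Lacour (2007) and Sart (2014), as well as L\"offler and Picard (2021), who reduce the effective dimension from $2d$ to $d$ when the singular values of the transition operator decay exponentially. Continuous observation is known to accelerate density estimation (see Castellana and Leadbetter (1986)), but the dimension still matters. For instance, with a $\beta$-H\"older drift and $d\geqslant3$, Dalalyan and Reiss (2007) estimate an invariant density with the exponent $(\beta+1)/(2\beta+d)$.

The situation is better in simulation. Milstein et al. (2004) compute $p_t(x,y)$ with accuracy $N^{-1/2}$ by matching paths of $X$ started at $x$ with paths of a {\it reverse} diffusion started at $y$ (see also Bayer and Schoenmakers (2014)). The coefficients must be known in order to build the reverse diffusion, and the smoothness used to control the bias grows with $d$. One of our conclusions is that, up to logarithms, ordinary paths started at $y$ are just as useful, even when the coefficients are unknown and not smooth.\\

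For $z\in\mathbb R^d$, $\rho\in(0,1]$ and $\beta>0$, put
\begin{displaymath}
H_z(\rho):=\int\min\left\{1,\frac{\rho}{|w-z|}\right\}^{(d-2)_+}\mu(dw)
\quad\textrm{and}\quad
\psi_z(\rho):=\min\left\{\rho^{\beta+1},\frac1{\sqrt{NH_z(\rho)}}\right\}.
\end{displaymath}
Roughly speaking, $NH_z(\rho)$ is the number of paths coming within distance $\rho$ of $z$. Define
\begin{equation}\label{rate}
\varepsilon_N^{(1)}(x):=\sup_{0<\rho\leqslant1}\rho\psi_x(\rho),\quad
\varepsilon_N^{(2)}(y):=\sup_{0<\rho\leqslant1}\psi_y(\rho)
\quad\textrm{and}\quad
\varepsilon_N(x,y):=\varepsilon_N^{(1)}(x)+\varepsilon_N^{(2)}(y).
\end{equation}
Our main results are the following.
\begin{enumerate}
\item When $b\in C^\beta$ and $\sigma\in C^{\beta+1}$ with $\beta\notin\mathbb N$, the minimax squared risk at $(x,y)$ is $\varepsilon_N(x,y)^2$ up to a power of $\log N$ (Theorem \ref{thm_minimax}). There is no condition on $\mu$, and none linking $\beta$ to $d$. For instance, if $\mu=\delta_{x_0}$ and $d\geqslant3$, then
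\begin{equation}\label{dirac}
\varepsilon_N(x,y)\asymp
\begin{cases}
N^{-\frac{\beta+1}{2\beta+d}} & \textrm{if }y\neq x_0,\\
N^{-\min\left\{\frac12,\frac{\beta+2}{2\beta+d}\right\}} & \textrm{if }y=x_0\neq x,\\
N^{-\frac12} & \textrm{if }y=x=x_0.
\end{cases}
\end{equation}
\item When $x$ and $y$ are atoms of $\mu$, the squared risk $1/N$ is reached up to logarithms in every dimension, even for uniformly elliptic generators in divergence form with bounded measurable coefficients (Corollary \ref{cor_atoms}). In that class, $p_t$ is only known to be H\"older continuous with some small exponent. For $d\geqslant3$, at least one logarithm is unavoidable.
\item Under the conditions of (1), the solution of the Kolmogorov equation with bounded terminal value can be estimated at any given point at a nearly parametric rate when $d\leqslant4$. For $d\geqslant5$, this fails in general outside the support of $\mu$ (Theorem \ref{thm_pde}).
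\end{enumerate}
The powers of $\log N$ in our upper bounds grow linearly with $d$ and are not claimed to be sharp. The results concern rates, and we make no claim on numerical performance.\\

The estimator follows the paths through a geometric sequence of scales around $x$ and around $y$. At each scale, it only uses Nadaraya-Watson estimators on a polylogarithmic number of cells. These have a small variance and a large bias. We remove the bias by combining many time lags.

The algebraic identity behind this combination is a discrete form of the projection formalism of Zwanzig (1961) and Mori (1965). It is used in physical chemistry to improve coarse Markov models (see Cerrillo and Cao (2014), Cao et al. (2020), Aristoff et al. (2023), Lemma D.1, and Lorpaiboon et al. (2024); see also N\"uske et al. (2017) for another bias correction). The idea of iterating an interior regularity estimate to get exponential accuracy with rough coefficients appears in Bebendorf and Hackbusch (2003). What we add is a multiscale version of the identity, built from restarted paths with unknown laws, together with its statistical analysis and the lower bounds.\\

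Section \ref{sec_prelim} gathers the properties of $p_t$ that we need. Section \ref{sec_nonadaptive} defines the estimator and bounds its error, Section \ref{sec_selection} selects its bandwidths from the data, and Section \ref{sec_minimax} gives the minimax rates. The proofs are in Appendix \ref{sec_proofs}.\\
\\
{\bf Notations:}
\begin{itemize}
\item $B(z,\rho)$ is the closed Euclidean ball. For a vector, $|\cdot|_\infty$ is the maximum norm. For a matrix, it is the associated operator norm. The transpose is denoted by $*$, and $\mathbf 1=(1,\dots,1)^*$.
\item For $\gamma>0$, $\|\cdot\|_{C^\gamma}$ is the H\"older norm on $\mathbb R^d$. It bounds the derivatives of orders $0,\dots,\lceil\gamma\rceil-1$, and the H\"older seminorm of exponent $\gamma-\lceil\gamma\rceil+1$ of the last ones. For vector or matrix fields, we take the maximum over the entries.
\item $P_sv(z):=\int p_s(z,w)v(w)dw$.
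\end{itemize}

\section{Preliminaries on the transition density}\label{sec_prelim}
Throughout the paper, $t\in(0,T]$ is fixed, and $A\geqslant1$ is such that
\begin{displaymath}
x,y\in B(0,A)\quad\textrm{and}\quad\mu(B(0,A))\geqslant1/2.
\end{displaymath}
Such an $A$ always exists, and only serves to make the constants uniform.

Our upper bounds use Equation (\ref{sde}) only through three properties. Given $\Lambda\geqslant1$, $\alpha\in(0,1]$ and $\gamma_1,\gamma_2>0$, let $\mathcal M(\gamma_1,\gamma_2)$ be the class of time-homogeneous strong Markov processes on $\mathbb R^d$, with continuous paths, such that for all $s\in(0,T]$, all $z,w\in\mathbb R^d$ and every bounded measurable $v$,
\begin{gather}
\Lambda^{-1}s^{-d/2}e^{-\Lambda|z-w|^2/s}\leqslant p_s(z,w)\leqslant\Lambda s^{-d/2}e^{-|z-w|^2/(\Lambda s)},\label{gauss}\\
|P_sv(z)-P_sv(w)|\leqslant\Lambda\|v\|_\infty(|z-w|/\sqrt s)^\alpha,\label{nash}\\
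\|P_{t/4}v\|_{C^{\gamma_1}}\leqslant\Lambda\|v\|_\infty
\quad\textrm{and}\quad
\|p_t(z,\cdot)\|_{C^{\gamma_2}}\leqslant\Lambda.\label{smooth}
\end{gather}
For $L\geqslant1$ and $\beta\in(0,\infty)\setminus\mathbb N$, let $\Sigma(\beta,L)$ be the class of solutions of Equation (\ref{sde}) with
\begin{displaymath}
\|b\|_{C^\beta}\leqslant L,\quad\|\sigma\|_{C^{\beta+1}}\leqslant L\quad\textrm{and}\quad\sigma\sigma^*\geqslant L^{-1}I.
\end{displaymath}

\begin{lemma}\label{lem_classes}
For suitable $\Lambda$ and $\alpha$, depending only on $d$, $T$, $t$, $L$ (and $\beta$):
\begin{enumerate}
\item If $a$ is a measurable symmetric matrix field with $L^{-1}I\leqslant a\leqslant LI$, and if $\widetilde b$ is measurable with $|\widetilde b|\leqslant L$, then the diffusion generated by $\frac12{\rm div}(a\nabla)+\widetilde b\cdot\nabla$ belongs to $\mathcal M(\alpha,\alpha)$.
\item $\Sigma(\beta,L)\subset\mathcal M(\beta+2,\beta+1)$.
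\end{enumerate}
\end{lemma}
These facts are classical. In (1), Inequality (\ref{gauss}) is Aronson's estimate, while (\ref{nash}) and (\ref{smooth}) are the interior H\"older estimates for bounded solutions of the backward and forward equations (see Nash (1958), Aronson (1968) and Stroock (1988)). With $a=\sigma\sigma^*$ and $\widetilde b=b-\frac12{\rm div}(a)$, this covers Equation (\ref{sde}) as soon as $\sigma$ is Lipschitz and $b$ is measurable.

Part (2) then follows from the interior Schauder estimates (see Ladyzhenskaya et al. (1968), Chapter IV, and Lieberman (1996), Chapter IV). The backward equation has $C^\beta$ coefficients, so its bounded solutions are controlled in $C^{\beta+2}$. The forward equation $\partial_su={\rm div}(\frac12a\nabla u-\widetilde bu)$ is in divergence form with $C^\beta$ coefficients, so its bounded solutions are controlled in $C^{\beta+1}$. For $\beta>1$, this last estimate is obtained by expanding the divergence.\\

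The potential $H_z$ enters through hitting probabilities. Consider
\begin{displaymath}
\tau_{z,\rho}:=\inf\{s\geqslant0:X_s\in B(z,\rho)\}
\quad\textrm{and}\quad
q_z(\rho):=\mathbb P(\tau_{z,\rho}\leqslant T/2).
\end{displaymath}
From now on, $u\lesssim v$ means $u\leqslant Cv$, and $u\asymp v$ means $u\lesssim v\lesssim u$. Unless stated otherwise, the positive constants $C$ and $c$, and the meaning of ``$N$ large enough'', depend only on $d$, $T$, $t$, $A$, the parameters of the class, and the pair $(r,K)$ chosen below. In particular, $\mu$ may depend on $N$.

\begin{lemma}\label{lem_hit}
For $X\in\mathcal M(\gamma_1,\gamma_2)$, $z\in B(0,A)$ and $\rho\in(0,1]$,
\begin{displaymath}
q_z(\rho)\gtrsim\frac{H_z(\rho)}{\log(e/\rho)}
\quad\textrm{and}\quad
H_z(\rho)\gtrsim\rho^{(d-2)_+}.
\end{displaymath}
\end{lemma}

\section{Non-adaptive risk bounds}\label{sec_nonadaptive}
Fix an integer $r\geqslant0$ and a bounded kernel $K$, supported by $B(0,1)$, such that $\int K(w)Q(w)dw=Q(0)$ for every polynomial $Q$ of degree at most $r$. Put
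\begin{displaymath}
\lambda:=\lceil\log N\rceil,\quad m:=\lambda^2,\quad J:=\lambda^{3d},\quad\kappa:=10d+14,
\end{displaymath}
\begin{displaymath}
\mathcal H_N:=\{2^{-l}\textrm{ ; }l\in\mathbb N\}\cap[e^{-\lambda^{3/2}},\lambda^{-2}]
\quad\textrm{and}\quad
\overline\rho:=2\max\mathcal H_N.
\end{displaymath}
We always assume that $N$ is large enough. The estimator depends on $\mathbf h=(h_1,h_2)\in\mathcal H_N^2$, where $h_1$ is the finest scale used around $x$, and $h_2$ is the finest scale used around $y$.

\subsection{Coarse estimators along a sequence of scales}
Let $n_1:=2m\log_2(\overline\rho/h_1)$ and $n:=n_1+1+2m\log_2(\overline\rho/h_2)$, so that $n+1\leqslant\lambda^4$. Define centers $z_k$, scales $\rho_k$ and times $s_k$ by
\begin{displaymath}
\begin{array}{llll}
z_k:=x,\quad & \rho_k:=h_12^{k/(2m)}, & s_k:=\rho_k^2-h_1^2 & \textrm{for }0\leqslant k\leqslant n_1,\\[3pt]
z_k:=y, & \rho_k:=h_22^{(n-k)/(2m)},\quad & s_k:=t-\rho_k^2+h_2^2\quad & \textrm{for }n_1<k\leqslant n.
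\end{array}
\end{displaymath}
The scales increase from $h_1$ to $\rho_{n_1}=\rho_{n_1+1}=\overline\rho$, and then decrease to $h_2$. Moreover, $s_0=0$, $s_n=t$ and
\begin{equation}\label{steps}
s_{k+1}-s_k\geqslant\frac{\rho_k^2}{2m}\textrm{ ; }0\leqslant k<n.
\end{equation}
Let $D_k:=z_k+[-R_k,R_k]^d$, where $R_0:=h_1$ and $R_k:=\lambda\rho_k$ for $k\geqslant1$. To each $k$ we attach a column vector $\varphi_k$ of functions vanishing outside $D_k$:
\begin{itemize}
\item $\varphi_0(z)$ lists the monomials of degree at most $r$ in $(z-x)/h_1$, starting with the constant $1$, all multiplied by $\mathbf 1_{D_0}(z)$.
\item For $0<k<n$, $D_k$ is partitioned into $J$ cubic cells of side $2\rho_k/\lambda^2$, and $\varphi_k$ lists their indicator functions.
\item $\varphi_n(z):=K((z-y)/h_2)$.
\end{itemize}
At step $j<n$, we use the paths which reach $B(z_j,\rho_j)$, and let them spread for a time $R_j^2$. Precisely, let $\tau_j^i$ be the time $\tau_{z_j,\rho_j}$ for the path $X^i$, and let $\mathcal I_j:=\{i:\tau_j^i\leqslant T/2\}$. For $i\in\mathcal I_j$ and $k\geqslant j$, put
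\begin{displaymath}
Y_{jk}^i:=X^i_{\tau_j^i+R_j^2+s_k-s_j}.
\end{displaymath}
These variables are observed, because $R_j^2\leqslant T/2$. For $j<k\leqslant n$, consider
\begin{displaymath}
\widehat\Gamma_j:=\frac1N\sum_{i\in\mathcal I_j}\varphi_j(Y_{jj}^i)\varphi_j(Y_{jj}^i)^*
\quad\textrm{and}\quad
\widehat Z_{jk}:=\frac1N\sum_{i\in\mathcal I_j}\varphi_j(Y_{jj}^i)\varphi_k(Y_{jk}^i)^*\prod_{j<l<k}\mathbf 1_{D_l}(Y_{jl}^i).
\end{displaymath}
Let $\widehat\Theta_{jk}:=\widehat\Gamma_j^{-1}\widehat Z_{jk}$ for $j\geqslant1$, and let $\widehat\Theta_{0k}$ be the first row of $\widehat\Gamma_0^{-1}\widehat Z_{0k}$. The inverse of a singular matrix is set to $0$. For $j\geqslant1$, the matrix $\widehat\Gamma_j$ is diagonal, and the entries of $\widehat\Theta_{jk}$ are Nadaraya-Watson estimators with a box kernel. For $j=0$, they are local polynomial estimators at $x$.

\subsection{The estimator and its risk}
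Define $\Theta_{jk}$ in the same way as $\widehat\Theta_{jk}$, from $\Gamma_j:=\mathbb E(\widehat\Gamma_j)$ and $Z_{jk}:=\mathbb E(\widehat Z_{jk})$. Let $\Theta=(\Theta_{jk})_{0\leqslant j,k\leqslant n}$ be the resulting block upper triangular matrix, with identity blocks on the diagonal. The blocks of indices $0$ and $n$ have size $1$, and the others have size $J$.

The corner entry $h_2^{-d}\Theta_{0n}$ is close to $p_t(x,y)$. Its direct estimator is poor, because few paths travel from near $x$ to near $y$ in the prescribed time. The blocks with $k-j\leqslant m$ connect comparable scales and are estimated much more accurately. The next proposition shows that they almost determine the corner.

\begin{proposition}\label{prop_memory}
For $X\in\mathcal M(\gamma_1,\gamma_2)$ and $N$ large enough, the matrix $M:=I-\Theta^{-1}$ satisfies
\begin{equation}\label{memory}
M_{jk}=\Theta_{jk}-\sum_{j<l<k}M_{jl}\Theta_{lk}
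\quad\textrm{and}\quad
|M_{jk}|_\infty\lesssim4^{-(k-j)}\textrm{ ; }j<k.
\end{equation}
\end{proposition}
Accordingly, we define recursively
\begin{equation}\label{hat_memory}
\widehat M_{jk}:=\widehat\Theta_{jk}-\sum_{j<l<k}\widehat M_{jl}\widehat\Theta_{lk}\quad\textrm{if }0<k-j\leqslant m,
\end{equation}
and $\widehat M_{jk}:=0$ otherwise. Since $\widehat M$ is strictly upper triangular, $\widehat G:=(I-\widehat M)^{-1}$ exists. The estimator of $p_t(x,y)$ is the ratio
\begin{equation}\label{estimator}
\widehat p_{\bf h}:=\left[\frac{\widehat s_{\bf h}}{\widehat f_{\bf h}}\mathbf 1_{\widehat f_{\bf h}>1/2}\right]_\lambda
\quad\textrm{with}\quad
\widehat s_{\bf h}:=h_2^{-d}\widehat G_{0n}
\quad\textrm{and}\quad
\widehat f_{\bf h}:=\widehat G_{0n_1}\mathbf 1,
\end{equation}
where $[\cdot]_\lambda$ is the projection onto $[-\lambda,\lambda]$. The denominator is close to $1$. Its role is to cancel the leading fluctuation coming from the small scales around $x$, which produces the factor $\rho$ in $\varepsilon_N^{(1)}(x)$.

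With $\gamma:=\gamma_1\wedge1$, put
\begin{displaymath}
V_1(h):=\max_{\rho\in\mathcal H_N,\ \rho\geqslant h}\frac{\rho^\gamma}{\sqrt{Nq_x(\rho)}}
\quad\textrm{and}\quad
V_2(h):=\frac1{\sqrt{Nq_y(h)}}.
\end{displaymath}

\begin{theorem}\label{thm_main}
Assume that $X\in\mathcal M(\gamma_1,\gamma_2)$ with $\gamma_1,\gamma_2\leqslant r+1$, and that $N$ is large enough. With probability at least $1-e^{-c\lambda^2}$, for every $\mathbf h\in\mathcal H_N^2$ such that
\begin{equation}\label{admissible}
N\min\{q_x(h_1),q_y(h_2)\}\geqslant\lambda^{2\kappa},
\end{equation}
we have
\begin{displaymath}
|\widehat p_{\bf h}-p_t(x,y)|\leqslant C(h_1^{\gamma_1}+h_2^{\gamma_2})+\lambda^\kappa(V_1(h_1)+V_2(h_2)).
\end{displaymath}
\end{theorem}
The stochastic term depends on the bandwidths only through the number of paths reaching the corresponding balls. When many paths start at $x$ and at $y$, the bandwidths can therefore be taken extremely small.

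\begin{corollary}\label{cor_atoms}
Assume that $\mu(\{x\})\wedge\mu(\{y\})\geqslant a_0>0$, and take $h_1=h_2=\min\mathcal H_N$. For every $d\geqslant1$ and $N$ large enough,
\begin{displaymath}
\sup_{X\in\mathcal M(\alpha,\alpha)}\mathbb E(|\widehat p_{\bf h}-p_t(x,y)|^2)\lesssim\frac{(\log N)^{2\kappa}}{N},
\end{displaymath}
where the constants also depend on $a_0$. In particular, this holds for all the diffusions with measurable coefficients of Lemma \ref{lem_classes}.(1).
\end{corollary}

\begin{remark}\label{rem_atoms}
Let us comment on Corollary \ref{cor_atoms}.
\begin{enumerate}
\item The estimator depends neither on $\alpha$ nor on $\Lambda$, and $r=0$ is enough.
\item With $\mu=\delta_{x_0}$, the corollary applies to the return density $p_t(x_0,x_0)$. At small scales, the estimator then reads the very beginning of the paths. With $\mu=(\delta_x+\delta_y)/2$, it reaches the accuracy of Milstein et al. (2004) up to logarithms, without any reverse process.
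\item The proof of Theorem \ref{thm_main} only uses that $\tau_{z,\rho}$ is a stopping time, nonincreasing in $\rho$, at which the path lies in $B(z,\rho)$. For the corollary, one may thus replace it by $0$ if $X_0=z$, and by $\infty$ otherwise. Each path is then read at $O((\log N)^6)$ deterministic times only.
\end{enumerate}
\end{remark}

\section{Bandwidths selection}\label{sec_selection}
In general, the best bandwidths depend on $\mu$ and on the smoothness. We remove this dependence by the method of Lepski (1990), in the form of an intersection of intervals due to Goldenshluger and Nemirovski (1997).

Let $\widehat n_z(\rho)$ be the number of paths for which $\tau_{z,\rho}\leqslant T/2$, and put
\begin{displaymath}
\widehat V_1(h):=\max_{\rho\in\mathcal H_N,\ \rho\geqslant h}\rho\,\widehat n_x(\rho)^{-1/2}
\quad\textrm{and}\quad
\widehat V_2(h):=\widehat n_y(h)^{-1/2}.
\end{displaymath}
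For a target accuracy $\delta>0$, consider the smallest affordable bandwidths
\begin{align*}
\widehat h_1(\delta)&:=\min\{h\in\mathcal H_N:\widehat n_x(h)\geqslant2\lambda^{2\kappa}\textrm{ and }\widehat V_1(h)\leqslant\delta\},\\
\widehat h_2(\delta)&:=\min\{h\in\mathcal H_N:\widehat n_y(h)\geqslant2\lambda^{2\kappa}\textrm{ and }\widehat V_2(h)\leqslant\delta\}.
\end{align*}
Let $I(\delta)$ be the closed interval of center $\widehat p_{\widehat{\bf h}(\delta)}$ and radius $4\lambda^\kappa\delta$. If one of the two sets above is empty, let $I(\delta):=\mathbb R$. Let $\widehat l$ be the largest $l\in\{0,\dots,\lambda\}$ such that
\begin{displaymath}
[-\lambda,\lambda]\cap I(1)\cap I(1/2)\cap\dots\cap I(2^{-l})\neq\emptyset.
\end{displaymath}
The adaptive estimator $\widehat p$ is the midpoint of this intersection for $l=\widehat l$.

\begin{theorem}\label{thm_adaptive}
Under the conditions of Theorem \ref{thm_main}, assume also that $\gamma_1\geqslant1$. With probability at least $1-e^{-c\lambda^2}$,
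\begin{displaymath}
|\widehat p-p_t(x,y)|\leqslant32\lambda^\kappa\min_{\bf h}\{h_1^{\gamma_1}+h_2^{\gamma_2}+V_1(h_1)+V_2(h_2)\},
\end{displaymath}
where the minimum is over the $\mathbf h\in\mathcal H_N^2$ such that $N\min\{q_x(h_1),q_y(h_2)\}\geqslant4\lambda^{2\kappa}$.
\end{theorem}

\section{Minimax rates}\label{sec_minimax}
In this section, $\beta\in(0,\infty)\setminus\mathbb N$ and $L\geqslant1$. The infima are over all estimators based on the $N$ continuous paths, including those which use the knowledge of $\mu$.

\begin{theorem}\label{thm_minimax}
Let $d\geqslant1$ and $r\geqslant\beta+1$, and let $\varepsilon_N(x,y)$ be defined by (\ref{rate}). For $N$ large enough,
\begin{equation}\label{upper}
\sup_{X\in\Sigma(\beta,L)}\mathbb E(|\widehat p-p_t(x,y)|^2)\lesssim(\log N)^{2\kappa+2}\varepsilon_N(x,y)^2
\end{equation}
and
\begin{equation}\label{lower}
\inf_{\widetilde p}\sup_{X\in\Sigma(\beta,L)}\mathbb E(|\widetilde p-p_t(x,y)|^2)\gtrsim\varepsilon_N(x,y)^2+\frac{\log N}N\mathbf 1_{d\geqslant3}.
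\end{equation}
In (\ref{lower}), the constants also depend on $|x-y|$, and the bound holds even if $\sigma=I$ is known.
\end{theorem}

\begin{remark}\label{rem_examples}
The rate is easy to evaluate.
\begin{enumerate}
\item If $d\leqslant2$, then $H_z=1$, and $\varepsilon_N(x,y)\asymp N^{-1/2}$ for every $\mu$.
\item If $d\geqslant3$, then
\begin{displaymath}
H_z(\rho)=(d-2)\rho^{d-2}\int_\rho^\infty\mu(B(z,u))u^{1-d}du.
\end{displaymath}
For fixed $\mu$ and $z$, this is of order $1$ at an atom, and of order $\rho^{d-2}$ outside the support of $\mu$. This gives (\ref{dirac}).
\item Assume that $d\geqslant3$ and $\mu(B(z,\rho))\asymp\rho^k$ for $\rho\leqslant1$, at both $z=x$ and $z=y$. This happens when the starting points are spread over a $k$-dimensional surface containing $x$ and $y$. Then, up to a logarithm when $k=d-2$,
\begin{displaymath}
\varepsilon_N(x,y)\asymp N^{-\frac{\beta+1}{2\beta+2+\min\{k,d-2\}}}.
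\end{displaymath}
For $k\leqslant d-2$, the exponent does not depend on $d$, although $X_s$ has a positive density on $\mathbb R^d$ for every $s>0$.
\item By Corollary \ref{cor_atoms} and Inequality (\ref{lower}), the initial law $(\delta_x+\delta_y)/2$ is optimal up to logarithms.
\end{enumerate}
\end{remark}
We finally turn to the Kolmogorov equation, the application proposed by Comte and Marie (2025) and Marie and Sacko (2025). With terminal value $v$ at time $t$, its solution at $(0,x)$ is $P_tv(x)$. Only the first part of the rate remains.

\begin{theorem}\label{thm_pde}
Let $v$ be a known measurable function with $\|v\|_\infty\leqslant1$, and let
\begin{displaymath}
\mathcal R_N:=\inf_{\widetilde u}\sup_{X\in\Sigma(\beta,L)}\mathbb E(|\widetilde u-P_tv(x)|^2).
\end{displaymath}
For $N$ large enough, $\mathcal R_N\lesssim(\log N)^{2\kappa+2}\varepsilon_N^{(1)}(x)^2$. If $\nabla P_t^0v(x)\neq0$, where $P^0$ is the Brownian semigroup, then $\mathcal R_N\gtrsim\varepsilon_N^{(1)}(x)^2$, with constants also depending on $v$ and $x$.
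\end{theorem}
By Lemma \ref{lem_hit}, $\varepsilon_N^{(1)}(x)\asymp N^{-1/2}$ for every $\mu$ when $d\leqslant4$. For $d\geqslant5$ and $x$ outside the support of a fixed $\mu$, it is of the larger order $N^{-(\beta+2)/(2\beta+d)}$.

\appendix
\section{Proofs}\label{sec_proofs}
A quantity is called {\it negligible} if it is bounded by $Ce^{-c\lambda^2}$. Since $h_1,h_2\geqslant e^{-\lambda^{3/2}}$, it remains negligible after multiplication by a fixed power of $N$, $1/h_1$ or $1/h_2$.

\subsection{Proof of Lemma \ref{lem_hit}}
The ball $B(z,2A)$ has $\mu$-mass at least $1/2$, and the integrand in $H_z(\rho)$ is a nonincreasing function of $|w-z|$. So, $H_z(\rho)\gtrsim\rho^{(d-2)_+}$, and this ball contributes at least half of $H_z(\rho)$. A path started in $B:=B(z,\rho)$ hits $B$ at time $0$. It remains to consider a starting point $w$ with $\rho<u:=|w-z|\leqslant2A$.

Let $S$ be the time spent in $B$ before $T/2$. Integrate the lower bound in (\ref{gauss}) over $s\in[Tu^2/(16A^2),Tu^2/(8A^2)]$ if $d\geqslant3$, and over $s\in[T/4,T/2]$ otherwise. This gives $\mathbb E_w(S)\gtrsim\rho^du^{-(d-2)_+}$. On the other hand, by the strong Markov property and the upper bound in (\ref{gauss}),
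\begin{align*}
\mathbb E_w(S)&\leqslant\mathbb P_w(\tau_{z,\rho}\leqslant T/2)\int_0^T\min\{1,C\rho^ds^{-d/2}\}ds\\
&\lesssim\mathbb P_w(\tau_{z,\rho}\leqslant T/2)\,\rho^{d\wedge2}\log(e/\rho).
\end{align*}
Hence $\mathbb P_w(\tau_{z,\rho}\leqslant T/2)\gtrsim(\rho/u)^{(d-2)_+}/\log(e/\rho)$, and we integrate with respect to $\mu$.\quad$\Box$

\subsection{Proof of Proposition \ref{prop_memory}}
For $j<n$, put $\overline q_j:=q_{z_j}(\rho_j)$ and
\begin{displaymath}
\mu_j(dz):=\mathbb P(\tau_j^1\leqslant T/2,\ Y_{jj}^1\in dz).
\end{displaymath}
At time $\tau_j^1$, the path is within distance $\rho_j\leqslant R_j$ of $z_j$. By the strong Markov property and (\ref{gauss}) at time $R_j^2$, the density of $\mu_j$ on $D_j$ is $\asymp\overline q_jR_j^{-d}$. So, for $j\geqslant1$, $\Gamma_j$ is diagonal with entries $\asymp\overline q_j/J$. As a quadratic form, $\Gamma_0/\overline q_0$ is comparable to the Gram matrix of the monomials on $[-1,1]^d$. In both cases,
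\begin{equation}\label{gram}
|\Gamma_j^{-1}|_\infty\lesssim\frac J{\overline q_j}
\quad\textrm{and}\quad
\left|\Gamma_j^{-1}\int\varphi_jf\,d\mu_j\right|_\infty\lesssim\sup_{D_j}|f|.
\end{equation}
For $j\geqslant1$, let $\pi_jf:=\Gamma_j^{-1}\int\varphi_jf\,d\mu_j$, which is the vector of the $\mu_j$-averages of $f$ over the cells. Let $\pi_0f$ be the first coordinate of $\Gamma_0^{-1}\int\varphi_0f\,d\mu_0$, so that $\pi_0Q=Q(x)$ for every polynomial $Q$ of degree at most $r$. For $k\geqslant1$, let $\iota_k$ map a vector $\xi$ to the function $\varphi_k^*\xi$. Note that $\|\iota_k\xi\|_\infty\lesssim|\xi|_\infty$. Consider also the killed transition operators
\begin{displaymath}
\mathbf P_kf:=P_{s_{k+1}-s_k}(f\mathbf 1_{D_{k+1}}),\quad
\mathbf P_{jk}:=\mathbf P_j\cdots\mathbf P_{k-1}
\quad\textrm{and}\quad\mathbf P_{kk}:={\rm Id}.
\end{displaymath}
By the strong Markov property at time $\tau_j^1+R_j^2$, and since $\varphi_k$ vanishes outside $D_k$,
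\begin{equation}\label{representation}
Z_{jk}\xi=\int\varphi_j\,\mathbf P_{jk}\iota_k\xi\,d\mu_j,
\quad\textrm{and then}\quad
\Theta_{jk}=\pi_j\mathbf P_{jk}\iota_k\textrm{ ; }j<k.
\end{equation}
Now, let $\mathbf Q_l:={\rm Id}-\iota_l\pi_l$ for $0<l<n$, and define a strictly upper triangular matrix $M'$ by
\begin{displaymath}
M'_{jk}:=\pi_j\mathbf P_j(\mathbf Q_{j+1}\mathbf P_{j+1})\cdots(\mathbf Q_{k-1}\mathbf P_{k-1})\iota_k\textrm{ ; }j<k.
\end{displaymath}
In (\ref{representation}), insert ${\rm Id}=\iota_l\pi_l+\mathbf Q_l$ in front of $\mathbf P_l$ for $l=j+1$. In the term containing $\mathbf Q_{j+1}$, do the same for $l=j+2$, and so on. This gives
\begin{displaymath}
\Theta_{jk}=\sum_{j<l<k}M'_{jl}\Theta_{lk}+M'_{jk}.
\end{displaymath}
Thus $(I-M')\Theta=I$, so that $M'=M$, and the recursion in (\ref{memory}) holds.

On a cell of $D_l$, $|\mathbf Q_l\mathbf P_lf|$ is bounded by the oscillation of $\mathbf P_lf$ on that cell. The cell has diameter $2\sqrt d\rho_l/\lambda^2$, while $\sqrt{s_{l+1}-s_l}\geqslant\rho_l/(\sqrt2\lambda)$ by (\ref{steps}). So, by (\ref{nash}), for $N$ large enough,
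\begin{displaymath}
\sup_{D_l}|\mathbf Q_l\mathbf P_lf|\leqslant C\lambda^{-\alpha}\sup_{D_{l+1}}|f|\leqslant\frac14\sup_{D_{l+1}}|f|.
\end{displaymath}
There are $k-j-1$ such factors in $M'_{jk}$, and (\ref{gram}) completes the proof.\quad$\Box$

\subsection{Proof of Theorem \ref{thm_main}}
Consider the weights $\omega_k:=1$ for $k\leqslant n_1$, and $\omega_k:=(\rho_k/\overline\rho)^d$ for $k>n_1$. They satisfy
\begin{equation}\label{weights}
1\leqslant\omega_j/\omega_k\leqslant2^{d(k-j)/(2m)}\textrm{ ; }j\leqslant k.
\end{equation}
For a block vector $\xi=(\xi_0,\dots,\xi_n)$, let $\|\xi\|_\omega:=\max_k\omega_k|\xi_k|_\infty$. The associated operator norm is denoted the same way. Put
\begin{displaymath}
g:=h_2^{-d}\varphi_n\quad\textrm{and}\quad\theta:=P_tg(x).
\end{displaymath}
Since $\int|g|\lesssim1$, we have $|\theta|\lesssim1$. By (\ref{smooth}), Taylor's formula and the choice of $K$,
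\begin{equation}\label{bias_y}
|\theta-p_t(x,y)|\lesssim h_2^{\gamma_2}.
\end{equation}
Let $F$ be the block vector with $F_n:=h_2^{-d}$, $F_{n_1}:=-\theta\mathbf 1$, and all other blocks equal to $0$. It is chosen so that
\begin{displaymath}
(\widehat GF)_0=\widehat s_{\bf h}-\theta\widehat f_{\bf h}.
\end{displaymath}
Finally, let $U:=\Theta F$. We need one deterministic and one stochastic lemma, proved in Sections \ref{proof_det} and \ref{proof_sto}.

\begin{lemma}\label{lem_det}
Under the conditions of Theorem \ref{thm_main}:
\begin{enumerate}
\item $\|\Theta\|_\omega\lesssim\lambda^{d+4}$ and $\|U\|_\omega\lesssim\lambda^{3d+4}$.
\item $|U_k|_\infty\lesssim\lambda\rho_k^\gamma$ for $k\leqslant n_1$, and $|U_0|\lesssim h_1^{\gamma_1}$.
\item $\Theta_{0n_1}\mathbf 1-1$ is negligible.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem_sto}
For $j<n$, let $\mathcal W_j:=\{j,\dots,(j+m)\wedge n\}$, $\eta_j:=(N\overline q_j)^{-1/2}$ and $\overline\eta_j:=\max\{\eta_l:l\in\mathcal W_j,\ l<n\}$. With probability at least $1-e^{-c\lambda^2}$, for every $\mathbf h$ satisfying (\ref{admissible}), every $j<n$ and every block vector $\xi$,
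\begin{displaymath}
\omega_j|((\widehat M-M)\xi)_j|_\infty\lesssim\lambda^{6d+3}\overline\eta_j\max_{k\in\mathcal W_j}\omega_k|\xi_k|_\infty+2^{-m}\|\xi\|_\omega.
\end{displaymath}
\end{lemma}

\subsubsection{Steps of the proof of Theorem \ref{thm_main}}
We work on the event of Lemma \ref{lem_sto}.\\
\\
\textbf{Step 1 (stability).} By (\ref{admissible}), $\eta_j\leqslant\lambda^{-\kappa}$ for all $j$. So, $\|\widehat M-M\|_\omega\lesssim\lambda^{6d+3-\kappa}$, and $\|\widehat M-M\|_\omega\|\Theta\|_\omega\leqslant1/2$ by Lemma \ref{lem_det}.(1). The resolvent identity
\begin{equation}\label{resolvent}
\widehat G=\Theta+\widehat G(\widehat M-M)\Theta
\end{equation}
then gives
\begin{displaymath}
\|\widehat G\|_\omega\leqslant2\|\Theta\|_\omega\lesssim\lambda^{d+4}
\quad\textrm{and}\quad
\|\widehat G-\Theta\|_\omega\lesssim\lambda^{8d+11-\kappa}.
\end{displaymath}
The last bound tends to $0$, and $\omega_0=\omega_{n_1}=1$. By Lemma \ref{lem_det}.(3), $\widehat f_{\bf h}>1/2$.\\
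\\
\textbf{Step 2 (the error made at each scale).} For $l\leqslant n_1$, there exists $\rho\in\mathcal H_N$ such that $h_1\leqslant\rho\leqslant\rho_l\leqslant2\rho$. Since $q_x$ and $q_y$ are nondecreasing,
\begin{equation}\label{eta}
\rho_l^\gamma\eta_l\leqslant2V_1(h_1)\textrm{ for }l\leqslant n_1,
\quad\textrm{and}\quad
\eta_l\leqslant V_2(h_2)\textrm{ for }l>n_1.
\end{equation}
Write $V:=V_1(h_1)+V_2(h_2)$, and apply Lemma \ref{lem_sto} to $\xi=U$. The term $2^{-m}\|U\|_\omega$ is negligible, hence $\lesssim V$, because $V_1(h_1)\gtrsim\lambda^{-2}N^{-1/2}$. For the main term, there are two cases.
\begin{itemize}
\item If $j+m\leqslant n_1$, then $\overline\eta_j=\eta_j$, and $\rho_k\leqslant\sqrt2\rho_j$ on $\mathcal W_j$. By Lemma \ref{lem_det}.(2) and (\ref{eta}), the main term is $\lesssim\lambda^{6d+4}V_1(h_1)$.
\item If $j+m>n_1$, then $\rho_l\geqslant\overline\rho/\sqrt2\gtrsim\lambda^{-2}$ for every $l\in\mathcal W_j$ with $l\leqslant n_1$. So, $\overline\eta_j\lesssim\lambda^2V$ by (\ref{eta}). By Lemma \ref{lem_det}.(1), the main term is $\lesssim\lambda^{9d+9}V$.
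\end{itemize}
Therefore, $\|(\widehat M-M)U\|_\omega\lesssim\lambda^{9d+9}V$.\\
\\
\textbf{Step 3 (conclusion).} By (\ref{resolvent}), Lemma \ref{lem_det}.(2) and the previous steps,
\begin{displaymath}
|\widehat s_{\bf h}-\theta\widehat f_{\bf h}|\leqslant|U_0|+\|\widehat G\|_\omega\|(\widehat M-M)U\|_\omega\lesssim h_1^{\gamma_1}+\lambda^{10d+13}V.
\end{displaymath}
We divide by $\widehat f_{\bf h}>1/2$ and use (\ref{bias_y}). For $N$ large enough, $C\lambda^{10d+13}\leqslant\lambda^\kappa$. Moreover $p_t(x,y)\leqslant\lambda$, so the projection in (\ref{estimator}) does not increase the error.\quad$\Box$

\subsubsection{Proof of Lemma \ref{lem_det}}\label{proof_det}
(1) By (\ref{gram}), (\ref{representation}) and (\ref{gauss}), for $j<k$,
\begin{displaymath}
|\Theta_{jk}|_\infty\lesssim\|P_{s_k-s_j}\mathbf 1_{D_k}\|_\infty\lesssim\min\{1,(\lambda\rho_k)^d(s_k-s_j)^{-d/2}\}.
\end{displaymath}
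If $\omega_j\leqslant2^d\omega_k$, we use the first bound. Otherwise $k>n_1$, and $j':=j\vee(n_1+1)$ satisfies $\omega_j/\omega_k=(\rho_{j'}/\rho_k)^d$ and $\rho_{j'}>2\rho_k$. Then $s_k-s_j\geqslant\rho_{j'}^2-\rho_k^2\geqslant3\rho_{j'}^2/4$, and we use the second bound. In both cases, $(\omega_j/\omega_k)|\Theta_{jk}|_\infty\lesssim\lambda^d$. Summing over at most $\lambda^4$ values of $k$ bounds $\|\Theta\|_\omega$. Since $\|F\|_\omega=\max\{\overline\rho^{-d},|\theta|\}\lesssim\lambda^{2d}$, the bound on $\|U\|_\omega$ follows.\\

(2) Decomposing according to the first index $l$ at which the path is outside $D_l$ gives, for $j\leqslant k$ and every bounded $f$,
\begin{equation}\label{killing}
|P_{s_k-s_j}f-\mathbf P_{jk}f|\leqslant\sum_{j<l\leqslant k}P_{s_l-s_j}(\mathbf 1_{D_l^c}|P_{s_k-s_l}f|).
\end{equation}
Let $u_k:=P_{t-s_k}g$. For $l>n_1$, the set $D_l^c$ is at distance at least $(\lambda-1)\rho_l$ from the support of $g$, while $t-s_l\leqslant\rho_l^2$. By (\ref{gauss}), $u_l$ is negligible on $D_l^c$. So, by (\ref{killing}), $\mathbf P_{n_1n}g-u_{n_1}$ is uniformly negligible. For $k\leqslant n_1$, put $w_k:=u_k-\theta$. Since $\iota_{n_1}\mathbf 1=\mathbf 1_{D_{n_1}}$ and $\pi_{n_1}1=\mathbf 1$,
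\begin{equation}\label{U_k}
U_k=\pi_k\mathbf P_{kn_1}(\mathbf P_{n_1n}g-\theta)=\pi_k\mathbf P_{kn_1}w_{n_1}+\textrm{negligible}.
\end{equation}
Next, we bound $w_k$ on $D_k$. As $s_k\leqslant t/2$, we have $u_k=P_{t/4}(P_{3t/4-s_k}g)$, and the inner function is uniformly bounded by (\ref{gauss}). By (\ref{smooth}), $\|u_k\|_{C^{\gamma_1}}\lesssim1$. Since $\theta=P_{s_k}u_k(x)$,
\begin{displaymath}
|w_k(x)|\lesssim\mathbb E_x(|X_{s_k}-x|^\gamma)\lesssim\rho_k^\gamma,
\quad\textrm{and then}\quad
\sup_{D_k}|w_k|\lesssim\lambda\rho_k^\gamma.
\end{displaymath}
Now let $k':=(k+2m)\wedge n_1$ if $k\geqslant1$, and $k':=0$ if $k=0$. We have $P_{s_{n_1}-s_l}w_{n_1}=w_l$ and $\|w_l\|_\infty\lesssim1$. So, applying the positive operator $\mathbf P_{kk'}$ to (\ref{killing}), written between $k'$ and $n_1$, gives
\begin{displaymath}
|\mathbf P_{kk'}w_{k'}-\mathbf P_{kn_1}w_{n_1}|\lesssim\sum_{k'<l\leqslant n_1}P_{s_l-s_k}\mathbf 1_{D_l^c}.
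\end{displaymath}
For every $l$ in this sum, $R_l\geqslant2R_k$ and $s_l-s_k\leqslant R_l^2/\lambda^2$. By (\ref{gauss}), the sum is negligible on $D_k$. Together with (\ref{U_k}), this leads to
\begin{displaymath}
U_k=\pi_k\mathbf P_{kk'}w_{k'}+\textrm{negligible}.
\end{displaymath}
Since $\rho_{k'}\leqslant2\rho_k$, we get $|U_k|_\infty\lesssim\lambda\rho_k^\gamma$. For $k=0$, the main term is $\pi_0u_0-u_0(x)$. It is $\lesssim h_1^{\gamma_1}$ by Taylor's formula, because $\pi_0$ satisfies (\ref{gram}) and reproduces the polynomials of degree at most $r$.\\

(3) We have $\Theta_{0n_1}\mathbf 1=\pi_0\mathbf P_{0n_1}1$ and $\pi_01=1$. By (\ref{killing}), $|1-\mathbf P_{0n_1}1|\leqslant\sum_{0<l\leqslant n_1}P_{s_l}\mathbf 1_{D_l^c}$, which is negligible on $D_0$ as above.\quad$\Box$

\subsubsection{Proof of Lemma \ref{lem_sto}}\label{proof_sto}
Each entry of $\widehat\Gamma_j$ or $\widehat Z_{jk}$ is the mean of $N$ i.i.d. variables, which are bounded by a constant and vanish outside an event of probability $\overline q_j$. Since $N\overline q_j\geqslant\lambda^2$, Bernstein's inequality shows that it is within $\lambda\overline q_j\eta_j$ of its expectation, except with probability $2e^{-c\lambda^2}$. The total number of entries, over all $\mathbf h$, $j$ and $k$, is bounded by a power of $\lambda$. So, after decreasing $c$, with probability at least $1-e^{-c\lambda^2}$, for all these indices,
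\begin{displaymath}
|\widehat\Gamma_j-\Gamma_j|_\infty+|\widehat Z_{jk}-Z_{jk}|_\infty\lesssim J\lambda\overline q_j\eta_j.
\end{displaymath}
As $J^2\lambda\eta_j\leqslant\lambda^{6d+1-\kappa}\rightarrow0$, (\ref{gram}) shows that $\widehat\Gamma_j$ is invertible, with $|\widehat\Gamma_j^{-1}|_\infty\lesssim J/\overline q_j$. Moreover, $|\Gamma_j^{-1}Z_{jk}|_\infty\lesssim1$ by (\ref{gram}) and (\ref{representation}). The identity
\begin{displaymath}
\widehat\Gamma_j^{-1}\widehat Z_{jk}-\Gamma_j^{-1}Z_{jk}=\widehat\Gamma_j^{-1}[\widehat Z_{jk}-Z_{jk}-(\widehat\Gamma_j-\Gamma_j)\Gamma_j^{-1}Z_{jk}]
\end{displaymath}
then gives $|\widehat\Theta_{jk}-\Theta_{jk}|_\infty\lesssim\lambda^{6d+1}\eta_j$.

Fix $j$. Let the subscript $\mathcal W$ denote the restriction of a block matrix to the indices in $\mathcal W_j$, where $\widehat\Theta$ is taken upper triangular with identity blocks on the diagonal. Since $\mathcal W_j$ is an interval of length at most $m$, the recursions (\ref{memory}) and (\ref{hat_memory}) say that
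\begin{displaymath}
\Theta_{\mathcal W}^{-1}=I-M_{\mathcal W}
\quad\textrm{and}\quad
\widehat\Theta_{\mathcal W}^{-1}=I-\widehat M_{\mathcal W}.
\end{displaymath}
By Proposition \ref{prop_memory}, $|\Theta_{\mathcal W}^{-1}|_\infty\lesssim1$. Also, $|\widehat\Theta_{\mathcal W}-\Theta_{\mathcal W}|_\infty\lesssim m\lambda^{6d+1}\overline\eta_j$, which tends to $0$. A Neumann series yields
\begin{displaymath}
|\widehat M_{\mathcal W}-M_{\mathcal W}|_\infty\lesssim\lambda^{6d+3}\overline\eta_j.
\end{displaymath}
By (\ref{weights}), $\omega_j\leqslant2^{d/2}\omega_k$ on $\mathcal W_j$, and this gives the first term of the lemma. For $k>j+m$, $\widehat M_{jk}=0$. By (\ref{memory}) and (\ref{weights}), as soon as $2m\geqslant d$,
\begin{displaymath}
\sum_{k>j+m}\frac{\omega_j}{\omega_k}|M_{jk}|_\infty\lesssim\sum_{l>m}2^l4^{-l}=2^{-m},
\end{displaymath}
which gives the second term.\quad$\Box$

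\subsection{Proof of Corollary \ref{cor_atoms}}
Here $q_x\wedge q_y\geqslant a_0$. So, (\ref{admissible}) holds and $V_1(h_1)+V_2(h_2)\lesssim N^{-1/2}$. Since $h_1=h_2\leqslant2e^{-\lambda^{3/2}}$, we also have $h_1^\alpha+h_2^\alpha\lesssim N^{-1/2}$. Outside the event of Theorem \ref{thm_main}, the error is at most $2\lambda$, which makes a negligible contribution to the risk.\quad$\Box$

\subsection{Proof of Theorem \ref{thm_adaptive}}
The variable $\widehat n_z(\rho)$ is binomial with mean $Nq_z(\rho)$. With probability at least $1-e^{-c\lambda^2}$, for all $z\in\{x,y\}$ and $\rho\in\mathcal H_N$,
\begin{equation}\label{counts}
\max\{\widehat n_z(\rho),Nq_z(\rho)\}\geqslant\lambda^{2\kappa}
\quad\Longrightarrow\quad
\frac12\leqslant\frac{\widehat n_z(\rho)}{Nq_z(\rho)}\leqslant2.
\end{equation}
Indeed, if $Nq_z(\rho)\geqslant\lambda^{2\kappa}/2$, Chernoff's bound shows that the conclusion fails with negligible probability. Otherwise, it shows that the premise holds with negligible probability. We work on the intersection of this event with that of Theorem \ref{thm_main}.

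Fix $\mathbf h$ as in the statement, and let $S:=h_1^{\gamma_1}+h_2^{\gamma_2}+V_1(h_1)+V_2(h_2)$. For $N$ large enough, $N^{-1/2}\leqslant S\leqslant1/4$. So, there exists $l_\star\in\{0,\dots,\lambda\}$ such that $\delta_\star:=2^{-l_\star}\in[2S,4S)$.

Let $\delta\geqslant\delta_\star$, and recall that $\gamma=1$. By (\ref{counts}), $h_1$ and $h_2$ belong to the sets defining $\widehat h_1(\delta)$ and $\widehat h_2(\delta)$. Hence $\widehat h_a(\delta)\leqslant h_a$ for $a=1,2$. By (\ref{counts}) again, $\widehat{\bf h}(\delta)$ satisfies (\ref{admissible}), and $V_a(\widehat h_a(\delta))\leqslant\sqrt2\delta$. Theorem \ref{thm_main} gives
\begin{displaymath}
|\widehat p_{\widehat{\bf h}(\delta)}-p_t(x,y)|\leqslant CS+2\sqrt2\lambda^\kappa\delta\leqslant4\lambda^\kappa\delta.
\end{displaymath}
Thus $p_t(x,y)\in I(\delta)$ for every $\delta\geqslant\delta_\star$, and $\widehat l\geqslant l_\star$. Both $\widehat p$ and $p_t(x,y)$ then belong to $I(\delta_\star)$, whose length is at most $32\lambda^\kappa S$.\quad$\Box$

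\subsection{Proof of Theorem \ref{thm_minimax}}

\subsubsection{The upper bound}\label{proof_upper}
By Lemma \ref{lem_classes}.(2), Theorem \ref{thm_adaptive} applies with $\gamma_1=\beta+2$ and $\gamma_2=\beta+1$. For $z\in\{x,y\}$, let $h(z)$ be the smallest $h\in\mathcal H_N$ such that $NH_z(h)h^{2\beta+2}\geqslant1$. Since $h^{(d-2)_+}\lesssim H_z(h)\leqslant1$, it exists and satisfies
\begin{displaymath}
N^{-1/(2\beta+2)}\leqslant h(z)\lesssim N^{-1/(2\beta+2+(d-2)_+)}.
\end{displaymath}
Take $h_1:=h(x)$ and $h_2:=h(y)$. The number $h(z)/2$ belongs to $\mathcal H_N$ and violates the defining inequality, so $\psi_z(h(z)/2)=(h(z)/2)^{\beta+1}$. Therefore,
\begin{displaymath}
h_1^{\beta+2}\lesssim\varepsilon_N^{(1)}(x)\quad\textrm{and}\quad h_2^{\beta+1}\lesssim\varepsilon_N^{(2)}(y).
\end{displaymath}
For $\rho\geqslant h(z)$, we have $\psi_z(\rho)=(NH_z(\rho))^{-1/2}$. By Lemma \ref{lem_hit}, $q_z\gtrsim\lambda^{-2}H_z$ on $\mathcal H_N$. Therefore,
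\begin{displaymath}
V_1(h_1)\lesssim\lambda\varepsilon_N^{(1)}(x)\quad\textrm{and}\quad V_2(h_2)\lesssim\lambda\varepsilon_N^{(2)}(y).
\end{displaymath}
Finally, $Nq_z(h(z))\gtrsim\lambda^{-2}h(z)^{-2\beta-2}$ exceeds $4\lambda^{2\kappa}$ for $N$ large enough. Theorem \ref{thm_adaptive} now gives (\ref{upper}), because the exceptional event makes a negligible contribution to the risk, while $\varepsilon_N^{(1)}(x)\geqslant N^{-1/2}$.

\subsubsection{The lower bound}
Let $p^b$, $P^b$ and $\mathbb E^b$ refer to Equation (\ref{sde}) with drift $b$ and $\sigma=I$. We compare the drift $0$ with smooth drifts satisfying $\|b\|_{C^\beta}\leqslant1$. Inequality (\ref{gauss}) holds uniformly over these drifts. By Girsanov's theorem, the Kullback divergence between the two experiments is
\begin{displaymath}
{\rm KL}(b)=\frac N2\mathbb E^0\left(\int_0^{2T}|b(X_s)|^2ds\right).
\end{displaymath}
If ${\rm KL}(b)\leqslant1$, the minimax squared risk is at least a universal constant times $(p_t^b(x,y)-p_t^0(x,y))^2$ (see Tsybakov (2009), Section 2.2 and Theorem 2.2). By Duhamel's formula,
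\begin{equation}\label{duhamel}
p_t^b(x,y)-p_t^0(x,y)=\int_0^t\int p_{t-s}^b(x,z)\frac{b(z)\cdot(y-z)}sp_s^0(z,y)dzds.
\end{equation}
All our drifts point towards $y$. So, the integrand is nonnegative, and the domain of integration can be restricted freely.

Let $\rho_\star:=\min\{1,\sqrt t/2,|x-y|/2\}$, where the last term is omitted if $x=y$. Since $H_z$ is nondecreasing, $\psi_z(\rho)\lesssim\psi_z(\rho_\star)$ for $\rho\geqslant\rho_\star$. It is thus enough to consider $\rho\leqslant\rho_\star$ in (\ref{rate}). If $d\leqslant2$, then $\psi_z$ is nondecreasing, and it is enough to consider $\rho=\rho_\star$. For these values of $\rho$,
\begin{equation}\label{occupation}
\mathbb E^0\left(\int_0^{2T}\mathbf 1_{B(z,\rho)}(X_s)ds\right)\lesssim\rho^2H_z(\rho).
\end{equation}
This is trivial if $d\leqslant2$. If $d\geqslant3$, it follows from the form of the Brownian Green function, since
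\begin{displaymath}
\int_{B(z,\rho)}|w-w'|^{2-d}dw'\lesssim\rho^2\min\{1,\rho/|w-z|\}^{d-2}.
\end{displaymath}
Fix a smooth nonzero function $\chi\geqslant0$, supported by $\{1/2<|z|<1\}$. Below, $\epsilon>0$ is a small enough constant.
\begin{itemize}
\item\textbf{Perturbation near $y$.} Let $b_\rho(z):=\rho^{-2}(y-z)\chi((z-y)/\rho)$. Then $|b_\rho|\lesssim\rho^{-1}$ and $\|b_\rho\|_{C^\beta}\lesssim\rho^{-\beta-1}$. For $b:=\epsilon\psi_y(\rho)b_\rho$, we get $\|b\|_{C^\beta}\leqslant1$, and ${\rm KL}(b)\leqslant1$ by (\ref{occupation}). For $s\in[\rho^2,2\rho^2]$, (\ref{gauss}) gives
\begin{equation}\label{one_scale}
p_{t-s}^b(x,z)\frac{b_\rho(z)\cdot(y-z)}sp_s^0(z,y)\gtrsim\rho^{-2-d}\chi\left(\frac{z-y}\rho\right).
\end{equation}
The integral of the right-hand side over these $s$ and over $z$ is a positive constant. So, (\ref{duhamel}) is $\gtrsim\psi_y(\rho)$, and the minimax risk is $\gtrsim\varepsilon_N^{(2)}(y)^2$.
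\item\textbf{Perturbation near $x$.} If $x=y$, then $\varepsilon_N^{(1)}(x)\leqslant\varepsilon_N^{(2)}(y)$ and there is nothing to prove. Otherwise, take
\begin{displaymath}
b(z):=\epsilon\psi_x(\rho)\rho^{-1}(y-z)\chi((z-x)/\rho).
\end{displaymath}
Again, $\|b\|_{C^\beta}\leqslant1$ and ${\rm KL}(b)\leqslant1$. For $t-s\in[\rho^2,2\rho^2]$, the integrand in (\ref{duhamel}) is $\gtrsim\psi_x(\rho)\rho^{-1-d}\chi((z-x)/\rho)$. So, (\ref{duhamel}) is $\gtrsim\rho\psi_x(\rho)$, and the minimax risk is $\gtrsim\varepsilon_N^{(1)}(x)^2$.
\item\textbf{Perturbation at many scales.} Assume that $d\geqslant3$. Let $\mathcal S$ be the set of powers of $1/2$ in $[N^{-1/(2\beta+2)},\rho_\star]$, so that $|\mathcal S|\asymp\log N$. Take
\begin{displaymath}
b:=\epsilon(N|\mathcal S|)^{-1/2}\sum_{\rho\in\mathcal S}b_\rho.
\end{displaymath}
Since $\sum_{\rho\in\mathcal S}\rho^{-\beta-1}\lesssim\sqrt N$, we have $\|b\|_{C^\beta}\leqslant1$. The $b_\rho$'s have disjoint supports and $H_y\leqslant1$, so ${\rm KL}(b)\leqslant1$ by (\ref{occupation}). Inequality (\ref{one_scale}) holds for this $b$ and each $\rho\in\mathcal S$. Hence (\ref{duhamel}) is $\gtrsim(|\mathcal S|/N)^{1/2}$, and the minimax risk is $\gtrsim\log(N)/N$.
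\end{itemize}
These three bounds give (\ref{lower}).\quad$\Box$

\subsection{Proof of Theorem \ref{thm_pde}}
For the upper bound, take $r\geqslant\beta+1$ and keep the indices $0,\dots,n_1$ of Section \ref{sec_nonadaptive}. End the grid at once, with
\begin{displaymath}
n:=n_1+1,\quad s_n:=t,\quad D_n:=\mathbb R^d\quad\textrm{and}\quad\varphi_n:=v.
\end{displaymath}
Define $\widehat u$ by (\ref{estimator}) without the factor $h_2^{-d}$. In the proof of Theorem \ref{thm_main}, take $g:=v$, $F_n:=1$ and all weights equal to $1$, so that $\theta=P_tv(x)$.

The proofs of Proposition \ref{prop_memory} and Lemma \ref{lem_sto} are unchanged, and (\ref{admissible}) reduces to $Nq_x(h_1)\geqslant\lambda^{2\kappa}$. Lemma \ref{lem_det}.(1) follows from $|\Theta_{jk}|_\infty\lesssim1$. In Lemma \ref{lem_det}.(2), we now have $\mathbf P_{n_1n}g=u_{n_1}$ exactly, and $\|u_k\|_{C^{\beta+2}}\lesssim1$ by (\ref{smooth}) because $v$ is bounded. The rest of the proof of that lemma only involves indices up to $n_1$. In Step 2, no $\eta_l$ with $l>n_1$ appears. So, with probability at least $1-e^{-c\lambda^2}$,
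\begin{displaymath}
|\widehat u-P_tv(x)|\leqslant Ch_1^{\beta+2}+\lambda^\kappa V_1(h_1).
\end{displaymath}
The choice of $h_1$ made in Section \ref{proof_upper} gives the upper bound.\\

For the lower bound, let $\mathbf e$ be the unit vector in the direction of $\nabla P_t^0v(x)$. The constant drift $b:=\epsilon N^{-1/2}\mathbf e$ satisfies ${\rm KL}(b)\leqslant1$ and $P_t^bv(x)=P_t^0v(x+tb)$. Hence $\mathcal R_N\gtrsim1/N$. This settles the case $d\leqslant2$. By Lemma \ref{lem_hit}, it also covers the scales $\rho$ larger than any fixed constant.

Now let $d\geqslant3$, and take $b(z):=\epsilon\psi_x(\rho)\rho^{-1}\chi((z-x)/\rho)\mathbf e$. As before, $\|b\|_{C^\beta}\leqslant1$ and ${\rm KL}(b)\leqslant1$. Duhamel's formula reads
\begin{displaymath}
P_t^bv(x)-P_t^0v(x)=\int_0^t\int p_s^b(x,z)\,b(z)\cdot\nabla P_{t-s}^0v(z)dzds.
\end{displaymath}
By continuity, there exists $s_\star\in(0,t)$ such that $\mathbf e\cdot\nabla P_{t-s}^0v(z)\geqslant c$ for $s\leqslant s_\star$ and $|z-x|^2\leqslant s_\star$. For $s>s_\star$, we have $p_s^b\lesssim1$ and $|\nabla P_{t-s}^0v|\lesssim(t-s)^{-1/2}$. Assume that $2\rho^2\leqslant s_\star$. In the part $s\leqslant s_\star$, the integrand is nonnegative, and we keep only $s\in[\rho^2,2\rho^2]$. This gives
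\begin{displaymath}
P_t^bv(x)-P_t^0v(x)\geqslant\epsilon\psi_x(\rho)\rho^{-1}(c\rho^2-C\rho^d).
\end{displaymath}
Since $d\geqslant3$, the right-hand side is $\gtrsim\rho\psi_x(\rho)$ for every $\rho$ smaller than a fixed constant.\quad$\Box$

\end{document}
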